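# A Note on the Generalized Conjugate Gradient Method with Inexact Solves

Claude

*Autonomous unpublished manuscript*

**Abstract**

Eisenstat [4] derived a Chebyshev error bound for the Generalized Conjugate Gradient Method from a best approximation property that requires exact solves with the symmetric part of the matrix. We prove a bound that allows arbitrary errors of relative size $\varepsilon$ in these solves, provided that the Galerkin condition is imposed on all of the computed directions. As the relative size $\Lambda$ of the skew-symmetric part tends to infinity, the worst-case asymptotic rate of convergence is preserved *if and only if* $\varepsilon=o(\Lambda^{-1/2})$, and the fraction of the rate that is lost is $\varepsilon\sqrt{2\Lambda}$ to first order. We also find the best possible form of Eisenstat's bound for arbitrary subspaces that contain the Krylov subspace.

## 1. Introduction

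Consider a real or complex linear system $Ax=b$ in which $M=(A+A^*)/2$ is positive definite. Write $A=M-N$ and $K=M^{-1}N$, and fix an initial guess $x^{(0)}$. For every subspace $S$ there is exactly one $x_S\in x^{(0)}+S$ that satisfies the Galerkin condition

$$(z,A(x_S-x))=0\qquad\text{for all }z\in S. \tag{1.1}$$

Given tolerances $0\le\varepsilon_k<1$, we study the following iteration:

> PUT $V_0=\{0\}$.
>
> FOR $k=0,1,2,\ldots$ DO
>
> > FIND ANY $\tilde v^{(k)}$ WITH $\|\tilde v^{(k)}-v^{(k)}\|_M\le\varepsilon_k\|v^{(k)}\|_M$, WHERE $Mv^{(k)}=b-Ax^{(k)}$
> >
> > PUT $V_{k+1}=V_k+\mathrm{Span}\{\tilde v^{(k)}\}$
> >
> > COMPUTE $x^{(k+1)}=x_{V_{k+1}}$

The errors in the solves may vary from step to step and may depend on the data in any way. All other operations are exact.

If every $\varepsilon_k=0$, then $V_m$ is the Krylov subspace

$$S_m\equiv\mathrm{Span}\{v^{(0)},Kv^{(0)},\ldots,K^{m-1}v^{(0)}\}.$$

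For real data the iterates are then those of the Generalized Conjugate Gradient Method of Concus and Golub [1] and Widlund [15], and they obey a three-term recurrence. With inexact solves, all of the directions must be kept in order to enforce (1.1).

Let $\Lambda>0$ be an upper bound for $\|K\|_M$, and define $\eta>0$ by $\sinh\eta=\Lambda^{-1}$. For real data and exact solves, Eisenstat [4] showed that $x^{(m)}$ is the best approximation to $x$ from a known translate of $(I+K)S_m$. He deduced that

$$\|x^{(m)}-x\|_M\le\frac{2}{R^m+(-R)^{-m}}\,\|x^{(0)}-x\|_M,\qquad R=\exp\eta. \tag{1.2}$$

The even case is due to Hageman, Luk, and Young [9]; see [8] for a recent account. The proof uses the fact that the error polynomials are even or odd, which is no longer available once $S_m$ is perturbed or enlarged.

In this paper, we treat both situations. The main result is Theorem 3.2, an error bound in which the tolerances enter only through

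$$\delta_m^2\equiv\sum_{k=0}^{m-1}\frac{\varepsilon_k^2}{1-\varepsilon_k^2}. \tag{1.3}$$

Together with an example, it shows that $\Lambda^{-1/2}$ is the critical size of the tolerance for large $\Lambda$ (Corollary 3.4). Theorem 4.1 gives the exact replacement for (1.2) when the subspace is only known to contain $S_m$.

**Notation:** $(y,z)$ is the Euclidean inner product, linear in $y$, and $(y,z)_M=(My,z)$, with norm $\|\cdot\|_M$. Orthogonality, singular values, and the Frobenius norm $\|\cdot\|_F$ all refer to $(\cdot,\cdot)_M$. The adjoint of $K$ is $-K$, so $K$ has an orthonormal basis of eigenvectors and its eigenvalues lie in $\Sigma=[-i\Lambda,i\Lambda]$. We write $e^{(m)}=x^{(m)}-x$. Then $v^{(m)}=-(I-K)e^{(m)}$, and (1.1) says that $(I-K)(x_S-x)\perp S$.

## 2. Two Characterizations

In this section, we relate the Galerkin error for an arbitrary subspace to a best approximation problem, and then identify the subspaces that inexact solves produce.

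**Theorem 2.1:** If $U\subseteq S$ are subspaces, then

$$\|x_S-x\|_M\le\min\,\{\|(I+K)(y-x)\|_M \mid y\in x^{(0)}+U\}.$$

If the data and $U$ are real, then equality holds for some real $S\supseteq U$ with $\dim S\le\dim U+1$.

**Proof:**

Let $e=x_S-x$ and $y\in x^{(0)}+U$. Since $y-x_S\in S$, condition (1.1) gives

$$\|e\|_M^2=\mathrm{Re}\,(e,(I-K)e)_M=\mathrm{Re}\,(y-x,(I-K)e)_M=\mathrm{Re}\,((I+K)(y-x),e)_M,$$

and the bound follows from the Cauchy–Schwarz inequality.

In the real case, let $y$ attain the minimum, and put $w=(I+K)(y-x)$ and $d=w-(y-x)$. Then $w\perp(I+K)U$, so that $(I-K)w\perp U$. Moreover,

$$(d,(I-K)w)_M=\|w\|_M^2-((I+K)(y-x),w)_M=0.$$

Thus $x+w=y+d$ satisfies (1.1) for $S=U+\mathrm{Span}\{d\}$. □

The inequality is the standard Galerkin estimate (compare [15]). Since $\|(I+K)(y-x)\|_M=\|b-Ay\|_{M^{-1}}$, its right-hand side for $U=S_m$ is the residual norm in Rapoport's method [13].

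**Theorem 2.2:** Suppose that $m\ge1$ and $x^{(m)}\ne x$. There is a matrix $E$ with $\|E\|_F\le\delta_m$ such that $B=I+E$ is nonsingular and

$$V_m=\mathrm{Span}\{X^jB^{-1}v^{(0)}\mid 0\le j<m\},\qquad X=B^{-1}(I-K).$$

**Proof:**

For $k<m$, let $s_k$ be the orthogonal projection of $v^{(k)}\neq0$ onto $V_{k+1}$. Since $\tilde v^{(k)}\in V_{k+1}$,

$$\|v^{(k)}-s_k\|_M^2\le\varepsilon_k^2\|v^{(k)}\|_M^2,\qquad \|s_k\|_M^2\ge(1-\varepsilon_k^2)\|v^{(k)}\|_M^2>0.$$

Since $v^{(k)}\perp V_k$, also $s_k\perp V_k$. Hence $s_0,\ldots,s_k$ is an orthogonal basis of $V_{k+1}$.

Define $Es_k=v^{(k)}-s_k$ for $k<m$, and let $E$ vanish on $V_m^\perp$. Then $\|E\|_F\le\delta_m$. Because $Es_k\perp V_{k+1}$, the matrix of $E$ is strictly lower triangular in an orthogonal basis that begins with $s_0,\ldots,s_{m-1}$. Thus $B$ is nonsingular and $B^{-1}v^{(k)}=s_k$.

For $1\le k\le m$, the step $d_k=x^{(k)}-x^{(k-1)}$ lies in $V_k$ but not in $V_{k-1}$. Otherwise uniqueness in (1.1) would give $x^{(k)}=x^{(k-1)}$, whence $v^{(k-1)}\perp V_k$ and $s_{k-1}=0$. Therefore $d_1,\ldots,d_k$ is a basis of $V_k$. For $1\le k<m$,

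$$Xd_k=B^{-1}(v^{(k-1)}-v^{(k)})=s_{k-1}-s_k,$$

so that $V_{k+1}=V_k+XV_k$. The result follows by induction from $V_1=\mathrm{Span}\{s_0\}$. □

Viewing an inexact Krylov method as an exact method for a perturbed matrix is a familiar device (see Simoncini and Szyld [14]). What matters here is that only the preconditioner is perturbed, and that the perturbation is bounded in the *Frobenius* norm.

## 3. Error Bounds for Inexact Solves

In this section, we use Theorem 2.2 to bound the error by the value at $\mu=1$ of an analytic function with a zero of high order at infinity. We then estimate that function on a curve around $\Sigma$.

We need the following facts (see [12, Chapter 4]). If the point $1$ lies outside a Jordan curve $\Gamma$, then its harmonic measure $\omega$ is a probability measure on $\Gamma$. If $h$ is harmonic and $H$ is analytic on and outside $\Gamma$, including at $\infty$, then

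$$h(1)=\int h\,d\omega,\qquad \log|H(1)|\le\int\log|H|\,d\omega. \tag{3.1}$$

Off $\Sigma$ we use the elliptic coordinates $\mu=i\Lambda\cosh(\tau+i\theta)$, $\tau>0$. The point $\mu=1$ has $\tau=\eta$ and $\theta=-\pi/2$. The function $\exp(\tau+i\theta)$ is analytic off $\Sigma$ and has a simple pole at $\infty$.

**Lemma 3.1:** Let $0<\alpha<1$ and $t=\alpha\sinh\eta\cosh\eta$. There is a Jordan curve $\Gamma$, with $\Sigma$ inside and $1$ outside, such that

$$\int\left|\frac{1-\nu}{\mu-\nu}\right|^2d\omega(\mu)\le\frac1\alpha,\qquad \int\left|\frac{\mu-1}{\mu-\nu}\right|^2d\omega(\mu)\le\frac{1-\alpha}{\alpha}\qquad\text{for all }\nu\in\Sigma, \tag{3.2}$$

and

$$\int\tau\,d\omega\le t+2\eta\sqrt t. \tag{3.3}$$

**Proof:**

Let $\Gamma$ be the curve

$$\sinh\tau\,(\cosh\tau-|\cos\theta|)=t.$$

For fixed $\theta$, the left-hand side increases strictly from $0$ to $\infty$ with $\tau$. The equation therefore defines $\tau$ as a positive continuous periodic function of $\theta$, so $\Gamma$ is a Jordan curve around $\Sigma$. The point $1$ is outside because $\alpha<1$.

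For $\nu=i\Lambda\lambda$ with $-1\le\lambda\le1$, the function

$$h_\lambda(\mu)=\mathrm{Re}\,\frac{\sinh(\tau+i\theta)}{\cosh(\tau+i\theta)-\lambda}=\frac{\Lambda^2\sinh\tau\,(\cosh\tau-\lambda\cos\theta)}{|\mu-\nu|^2}$$

is harmonic off $\Sigma$, including at $\infty$. It is at least $\Lambda^2t/|\mu-\nu|^2$ on $\Gamma$, and it equals $\Lambda^2t/(\alpha|1-\nu|^2)$ at $1$. By (3.1), this proves the first inequality in (3.2). The second follows on expanding the square, since

$$\frac{\mu-1}{\mu-\nu}=1-\frac{1-\nu}{\mu-\nu}\qquad\text{and}\qquad\int\frac{1-\nu}{\mu-\nu}\,d\omega=1.$$

Next, $h_{\pm1}=\sinh\tau/(\cosh\tau\mp\cos\theta)$, so that $\sinh^2\tau\le t\,(h_1+h_{-1})$ on $\Gamma$. Also, $\cos^2\theta$ is bounded above by the harmonic function $1+\exp(-2\tau)\cos2\theta$. Hence

$$\int\sinh^2\tau\,d\omega\le2t\tanh\eta\le2t\eta,\qquad\int\cos^2\theta\,d\omega\le1-\exp(-2\eta)\le2\eta.$$

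On $\Gamma$ we have $\tau\le\sinh\tau\cosh\tau=t+\sinh\tau\,|\cos\theta|$, and (3.3) follows from the Cauchy–Schwarz inequality. □

**Theorem 3.2:** Let $m\ge1$, $0<\alpha<1$, $t=\alpha\sinh\eta\cosh\eta$, and

$$\gamma=m\,(\eta-t-2\eta\sqrt t)-\frac{1-\alpha}{2\alpha}\,\delta_m^2.$$

Then

$$\|x^{(m)}-x\|_M\le\frac{2(1+\delta_m)}{\alpha\exp\gamma-\sqrt\alpha}\,\|x^{(0)}-x\|_M$$

whenever the denominator is positive.

**Proof:**

We may assume that $x^{(m)}\ne x$. Take $E$, $B$, and $X$ from Theorem 2.2. For $\mu\notin\Sigma$, put

$$G=(\mu I-K)^{-1},\qquad Z=(\mu-1)EG,\qquad P=I-K+(\mu-1)B=(I+Z)\,G^{-1}.$$

Consider the rational function $\psi(\mu)=(P^{-1}v^{(0)},v^{(m)})_M$. For large $|\mu|$,

$$\psi(\mu)=\sum_{j\ge0}\frac{(-1)^j}{(\mu-1)^{j+1}}\,(X^jB^{-1}v^{(0)},v^{(m)})_M=O(|\mu|^{-m-1}), \tag{3.4}$$

by Theorem 2.2 and the fact that $v^{(m)}\perp V_m$. Since $e^{(m)}-e^{(0)}\in V_m$,

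$$\psi(1)=-(e^{(0)},v^{(m)})_M=(e^{(m)},(I-K)e^{(m)})_M,\qquad\text{whence}\quad|\psi(1)|\ge\|e^{(m)}\|_M^2. \tag{3.5}$$

Since $v^{(0)}=-Pe^{(0)}+(\mu-1)Be^{(0)}$,

$$\psi(\mu)=\psi(1)+(\mu-1)\,(G(I+Z)^{-1}Be^{(0)},v^{(m)})_M.$$

To remove the poles of $\psi$ off $\Sigma$, let

$$\Delta=\exp(-\mathrm{tr}\,Z)\det(I+Z),\qquad C=\exp(-\mathrm{tr}\,Z)\,\mathrm{adj}(I+Z),$$

where adj denotes the adjugate. The function

$$F(\mu)\equiv\Delta\,\psi(\mu)=\Delta\,\psi(1)+(\mu-1)\,(GCBe^{(0)},v^{(m)})_M$$

is analytic off $\Sigma$, and $F(1)=\psi(1)$. Since $Z\to E$ as $\mu\to\infty$, (3.4) shows that

$$H(\mu)=\mu^{-1}F(\mu)\exp(m(\tau+i\theta))$$

is analytic off $\Sigma$, including at $\infty$.

The singular values $\sigma_j$ of $I+Z$ satisfy

$$\sigma_j\le\exp\frac{\sigma_j^2-1}{2},\qquad\sum_j(\sigma_j^2-1)=2\,\mathrm{Re}\,\mathrm{tr}\,Z+\|Z\|_F^2.$$

Multiplying all of them, and then all but the smallest, gives Carleman's inequalities (see [3, Section XI.6])

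$$|\Delta|\le\exp(\tfrac12\|Z\|_F^2),\qquad\|C\|_M\le\exp(\tfrac12+\tfrac12\|Z\|_F^2)\le2\exp(\tfrac12\|Z\|_F^2).$$

Now $G$ is normal with respect to $(\cdot,\cdot)_M$ and $\|B\|_M\le1+\delta_m$. Therefore $|F(\mu)/\mu|\le W(\mu)\exp(\tfrac12\|Z\|_F^2)$, where

$$W(\mu)=\frac{|\psi(1)|}{|\mu|}+2(1+\delta_m)\,\|e^{(0)}\|_M\,\frac{|\mu-1|}{|\mu|}\,\|Gv^{(m)}\|_M.$$

Let $\{u_j\}$ be an orthonormal basis with $Ku_j=\nu_ju_j$. Then

$$\|Z\|_F^2=\sum_j\left|\frac{\mu-1}{\mu-\nu_j}\right|^2\|Eu_j\|_M^2,\qquad\|Gv^{(m)}\|_M^2=\sum_j\left|\frac{1-\nu_j}{\mu-\nu_j}\right|^2|(e^{(m)},u_j)_M|^2.$$

Integrating over the curve of Lemma 3.1 and using (3.2), we obtain

$$\int\|Z\|_F^2\,d\omega\le\frac{1-\alpha}{\alpha}\,\delta_m^2,\qquad\int\|Gv^{(m)}\|_M^2\,d\omega\le\frac{\|e^{(m)}\|_M^2}{\alpha}.$$

By the Cauchy–Schwarz inequality and (3.2) with $\nu=0$,

$$\int W\,d\omega\le\frac{|\psi(1)|}{\sqrt\alpha}+\frac{2(1+\delta_m)}{\alpha}\,\|e^{(0)}\|_M\|e^{(m)}\|_M.$$

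Finally, (3.1) and the concavity of the logarithm give

$$\log|\psi(1)|+m\eta\le m\int\tau\,d\omega+\frac12\int\|Z\|_F^2\,d\omega+\log\int W\,d\omega.$$

By (3.3), it follows that $|\psi(1)|\exp\gamma\le\int W\,d\omega$, whence

$$(\alpha\exp\gamma-\sqrt\alpha)\,|\psi(1)|\le2(1+\delta_m)\,\|e^{(0)}\|_M\|e^{(m)}\|_M.$$

The result now follows from (3.5). □

For example, suppose that $\Lambda\ge100$ and $\varepsilon_k\le\frac12\Lambda^{-1/2}$, and take $\alpha=1/3$. Then

$$\Lambda\eta\in[0.9999,1],\qquad \Lambda t\le0.3334,\qquad 2\sqrt t\le0.1155,\qquad \Lambda\delta_m^2\le0.2507\,m.$$

Thus $\gamma\ge0.3\,m/\Lambda$, and

$$\|x^{(m)}-x\|_M\le\frac{6+4\sqrt{m/\Lambda}}{\exp(0.3\,m/\Lambda)-\sqrt3}\,\|x^{(0)}-x\|_M\qquad\text{for }m\ge2\Lambda.$$

As in (1.2), a fixed reduction of the error takes $O(\Lambda)$ steps. By contrast, the elementary estimate

$$\mathrm{Re}\,(v^{(k)},(I-K)\tilde v^{(k)})_M\ge\bigl(1-\varepsilon_k\sqrt{1+\Lambda^2}\bigr)\|v^{(k)}\|_M^2$$

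guarantees a descent direction for the residual only for tolerances of order $\Lambda^{-1}$.

The next result shows that the order $\Lambda^{-1/2}$ cannot be improved, even for real data.

**Theorem 3.3:** Let $0\le\varepsilon<1$ and $r=R^{-1}$, and let $p$ be the root in $[r,1)$ of

$$\frac{(p-r)^2}{1-p^2}=\frac{\varepsilon^2}{1-\varepsilon^2}. \tag{3.6}$$

For every $m\ge1$, there are a real system with $\|K\|_M\le\Lambda$ and solves with tolerances $\varepsilon_k=\varepsilon$ for which

$$\|x^{(m)}-x\|_M\ge\sqrt{\frac{1-\varepsilon^2}{1+\Lambda^2}}\;p^m\,\|x^{(0)}-x\|_M>0.$$

**Proof:**

Number the coordinates $0,\ldots,m$. Let $M=I$ and $x^{(0)}=0$, and let the only nonzero entries of $K$ be $K_{j+1,j}=-K_{j,j+1}=\Lambda/2$. Take $b_0=1$ and $b_j=(p-r)p^{j-1}$ for $j\ge1$.

Since $A$ is tridiagonal, the Galerkin residual for the span of the first $k$ coordinate vectors has the form

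$$(0,\ldots,0,c_k,b_{k+1},\ldots,b_m)^t.$$

The numbers $a_j=R^{j+1}+r(-r)^j$ satisfy $a_{-1}=0$ and $a_{j+1}=2\Lambda^{-1}a_j+a_{j-1}$, and they are positive for $j\ge0$. Thus $(a_0,\ldots,a_k,0,\ldots,0)$ annihilates the first $k$ columns of $A$, so that $a_kc_k=\sum_{j\le k}a_jb_j$. The sum $\sum_{j\le k}R^{j+1}b_j$ telescopes to $R^{k+1}p^k$, whence

$$a_k(c_k-p^k)=r\Bigl[\,\sum_{j=0}^kb_j(-r)^j-(-rp)^k\Bigr].$$

The bracket vanishes for $k=0$. For $k\ge1$, the sum alternates with terms of nonincreasing size, so the bracket is at least $1-r(p-r)-r^2>0$. Therefore $c_k\ge p^k$ and, by (3.6),

$$\sum_{j>k}b_j^2\le\frac{(p-r)^2}{1-p^2}\,p^{2k}\le\frac{\varepsilon^2}{1-\varepsilon^2}\,c_k^2.$$

By induction on $k$, the choice $\tilde v^{(k)}=(0,\ldots,0,c_k,0,\ldots,0)^t$ meets the tolerance and generates the coordinate subspaces. For this choice,

$$\|e^{(m)}\|_M\ge\frac{\|v^{(m)}\|_M}{\sqrt{1+\Lambda^2}}\ge\frac{p^m}{\sqrt{1+\Lambda^2}},\qquad 0<\|e^{(0)}\|_M\le\|b\|_M\le\frac1{\sqrt{1-\varepsilon^2}}.$$

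□

Let $w_m(\Lambda,\varepsilon)$ be the supremum of $\|e^{(m)}\|_M/\|e^{(0)}\|_M$ over systems of all orders with $\|K\|_M\le\Lambda$, all $x^{(0)}\ne x$, and all solves with $\varepsilon_k=\varepsilon$. Define the worst-case asymptotic rate by

$$\eta_\varepsilon=\liminf_{m\to\infty}\,\bigl(-m^{-1}\log w_m(\Lambda,\varepsilon)\bigr).$$

This rate is nonincreasing in $\varepsilon$. It is nonnegative by Theorem 2.1 with $U=\{0\}$. Theorem 3.2 (with $\alpha\to0$) and Theorem 3.3 give $\eta_0=\eta$, the rate in (1.2).

**Corollary 3.4:** Let $\Lambda\to\infty$, with $\varepsilon$ depending on $\Lambda$. If $\varepsilon\sqrt{\Lambda/2}\to\kappa<\infty$, then

$$\bigl[\max(0,1-\kappa)\bigr]^2\le\liminf\frac{\eta_\varepsilon}{\eta}\le\limsup\frac{\eta_\varepsilon}{\eta}\le\bigl(\sqrt{1+\kappa^2}-\kappa\bigr)^2.$$

Moreover, $\eta_\varepsilon/\eta\to1$ if and only if $\varepsilon\sqrt\Lambda\to0$, and $\eta_\varepsilon/\eta\to0$ if $\varepsilon\sqrt\Lambda\to\infty$.

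**Proof:**

For constant tolerances, the quotient $\gamma/m$ in Theorem 3.2 does not depend on $m$, and $\delta_m=O(\sqrt m)$. Thus $\eta_\varepsilon\ge\max(0,\gamma/m)$. Since $\Lambda\eta\to1$, for fixed $\alpha$ we have

$$\frac{\gamma}{m\eta}\to1-\alpha-\frac{1-\alpha}{\alpha}\,\kappa^2.$$

The lower bound follows on taking $\alpha=\kappa$ if $0<\kappa<1$, and on letting $\alpha\to0$ if $\kappa=0$.

For the upper bound, write $p=\exp(-s\eta)$ with $0<s\le1$. Theorem 3.3 gives $\eta_\varepsilon/\eta\le s$. By (3.6), every limit point of $s$ satisfies $(1-s)^2=4\kappa^2s$, so $s\to(\sqrt{1+\kappa^2}-\kappa)^2$.

The remaining assertions follow by passing to subsequences and using the monotonicity in $\varepsilon$. □

Both bounds equal $1-2\kappa+O(\kappa^2)$ for small $\kappa$, so the first-order loss $\varepsilon\sqrt{2\Lambda}$ is exact, including its constant. They differ at second order. For $1\le\kappa<\infty$ we do not know whether $\eta_\varepsilon/\eta$ stays away from zero.

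Golub and Overton [7] analyzed inexact solves for the Chebyshev and Richardson iterations. Diab, Frommer, and Kahl [2] proposed a flexible short recurrence for the present class of matrices, with a convergence guarantee for sufficiently accurate solves (see the account in [10]). Higgins, Reed, and Szyld [10] proved a near-optimality property of the residuals for exact solves, and observed that inexact short recurrences can stagnate or diverge. Theorem 3.2 makes no assertion about those recurrences. We are not aware of an earlier result that identifies the scale $\Lambda^{-1/2}$. For related uses of analytic function theory in the study of Krylov methods, see Nevanlinna [11].

## 4. Error Bounds for Enlarged Subspaces

With exact solves, Theorem 3.2 recovers the rate in (1.2) but not the constant. In this section, we use Theorem 2.1 to find the best constant that is valid for all subspaces containing $S_m$, such as block or augmented Krylov subspaces. Let

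$$D_m=\begin{cases}\sinh m\eta&\text{if $m$ is odd,}\\ \cosh m\eta&\text{if $m$ is even and }\sinh m\eta\ge\Lambda,\\ (\sinh m\eta+\sinh\eta)/\cosh\eta&\text{if $m$ is even and }\sinh m\eta<\Lambda.\end{cases}$$

**Theorem 4.1:** If $m\ge1$ and $S\supseteq S_m$, then

$$\|x_S-x\|_M\le D_m^{-1}\,\|x^{(0)}-x\|_M.$$

For every $m$ and $\Lambda$, equality holds for some real system, some $x^{(0)}\ne x$, and some real $S\supseteq S_m$.

**Proof:**

Put $\sigma=0$ in the first two cases of the definition of $D_m$, and put

$$\sigma=\frac{1-\sinh\eta\sinh m\eta}{\cosh\eta\cosh m\eta}\in(0,1)$$

in the third. With $T_m$ and $U_m$ the Chebyshev polynomials of the first and second kinds, define

$$f(z)=\sqrt{1-\sigma^2}\,T_m(z),\qquad g(z)=\sigma zT_m(z)+(z^2-1)U_{m-1}(z),\qquad h(z)=\sigma T_m(z)+zU_{m-1}(z).$$

The identity $T_m^2+(1-z^2)U_{m-1}^2=1$ gives

$$f^2+g^2+(1-z^2)h^2=1. \tag{4.1}$$

Let $z_1=(i\Lambda)^{-1}$. For odd $m$, we have $|f(z_1)|=\sinh m\eta$ and $|g(z_1)|=\cosh\eta\cosh m\eta$. For even $m$,

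$$|f(z_1)|=\sqrt{1-\sigma^2}\cosh m\eta,\qquad|g(z_1)|=\sigma\sinh\eta\cosh m\eta+\cosh\eta\sinh m\eta.$$

In every case $|g(z_1)|\ge|f(z_1)|=D_m$, with equality when $\sigma>0$.

The polynomials $\hat f(\mu)=f(z_1\mu)/f(z_1)$ and $\hat g(\mu)=g(z_1\mu)/g(z_1)$ are real, have opposite parity, and equal $1$ at $\mu=1$. Hence

$$Q(\mu)\equiv\hat f(\mu)+\hat g(\mu)=(1+\mu)\,q(\mu),\qquad\deg q\le m,\quad q(1)=1.$$

On $\Sigma$, one of $\hat f$ and $\hat g$ is real and the other is imaginary. By (4.1), it follows that $|Q|^2=|\hat f|^2+|\hat g|^2\le D_m^{-2}$ there. Since $y=x+q(K)e^{(0)}$ lies in $x^{(0)}+S_m$, Theorem 2.1 gives

$$\|x_S-x\|_M\le\|Q(K)e^{(0)}\|_M\le D_m^{-1}\|e^{(0)}\|_M.$$

To obtain equality, put $P_j=T_j$ for $j\le m$, and

$$P_{m+1}=g=(1+\sigma)zT_m-T_{m-1},\qquad P_{m+2}=zg-\sigma T_m=(z^2-1)h.$$

Let $n=m+1$ if $\sigma=0$, and $n=m+2$ otherwise. The polynomials $P_0,\ldots,P_n$ obey a recurrence $P_{j+1}=\alpha_jzP_j-\beta_jP_{j-1}$ with positive coefficients. Hence there is a real skew-symmetric tridiagonal matrix $K$ of order $n$, with nonzero subdiagonal entries, whose leading block of order $j$ has characteristic polynomial proportional to $P_j(z_1\mu)$.

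The zeros of $P_n$ are therefore real, and its formula shows that none has $|z|>1$ (recall that $m$ is even if $\sigma>0$). So with $M=I$ we have $\|K\|_M\le\Lambda$. Also $f^2+g^2=1$ at each of these zeros.

Let $v^{(0)}$ be the first coordinate vector. Then $P_j(z_1K)v^{(0)}$ is a multiple of the $(j+1)$st coordinate vector for $j<n$, and is zero for $j=n$. Thus both $\hat f(K)v^{(0)}$ and $\hat g(K)v^{(0)}$ are orthogonal to $S_m$.

If $\sigma=0$, it follows that $x_{S_m}-x=\hat f(K)e^{(0)}$. Since $|\hat f|=D_m^{-1}$ on the spectrum of $K$, equality holds with $S=S_m$.

If $\sigma>0$, it follows that $Q(K)e^{(0)}\perp(I+K)S_m$, so $y$ attains the minimum in Theorem 2.1 for $U=S_m$. Since $|Q|=D_m^{-1}$ on the spectrum of $K$, that theorem supplies a subspace $S$ for which equality holds. □

In the first two cases, $D_m^{-1}$ is the constant in (1.2); in the third it is strictly larger. Thus (1.2) extends to all subspaces containing $S_m$, for real or complex data, exactly when $m$ is odd or $\sinh m\eta\ge\Lambda$. Related Chebyshev problems without the weight $1+\mu$ were studied by Freund and Ruscheweyh [6] and Freund [5].
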